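# NONCONVERGENCE RESULTS FOR CONTINUOUS DESCENT METHODS WITH VANISHING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a coercive function which is Lipschitzian on bounded sets and satisfies the Palais-Smale condition. Bounded approximate trajectories of a regular vector field, with errors tending to zero, are known to approach the critical set in the sense of density. We ask whether a good choice of the field always yields ordinary convergence. We construct a coercive polynomial on Hilbert space, satisfying the Palais-Smale condition, for which no continuous descent field does. For this polynomial, a prescribed nonincreasing error bound tending to zero guarantees convergence for most continuous descent fields, in the sense of Baire category, if and only if it is integrable. It does so for the negative gradient if and only if it is square integrable.

*Mathematics Subject Classification.* 37L99, 47J35, 54E52, 58E05, 90C26.
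*Key words and phrases.* Approximate solution, Baire category, descent method, Palais-Smale condition, regular vector field.

## 1. Introduction

Let $X$ be a real Banach space. Throughout, $f:X\to\mathbb R$ is Lipschitzian on bounded sets and coercive, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. We write $f^0(x,h)$ for Clarke's directional derivative and put

$$\Xi(x)=\inf_{\|h\|=1}f^0(x,h),\qquad \mathrm{Cr}(f)=\{x\in X:\Xi(x)\ge0\}.$$

The Palais-Smale (P-S) condition requires every sequence with $f(x_n)$ bounded and $\limsup\Xi(x_n)\ge0$ to have a convergent subsequence. For a $C^1$ function on a Hilbert space, $f^0(x,h)=\langle\nabla f(x),h\rangle$ and $\Xi=-\|\nabla f\|$.

A *descent field* is a mapping $V:X\to X$, bounded on bounded sets, with $f^0(x,Vx)\le0$ for all $x$. Let $\mathcal A_c$ be the space of continuous descent fields and $\mathcal A_{bc}$ the subspace of bounded ones. Their *strong* topology is that of uniform convergence on $X$, and their *weak* topology is that of uniform convergence on bounded sets. Both spaces are completely metrizable in the strong topology. A property holds for *most* fields if it holds on a countable intersection of weakly open, strongly dense sets. A descent field $V$ is *regular* if, for every natural number $n$,

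$$\sup\{f^0(x,Vx):\|x\|\le n,\ \Xi(x)<-1/n\}<0.\tag{1.1}$$

Under a mild condition on $\Xi$, the nonregular fields form a $\sigma$-porous set [12].

A *$\gamma$-trajectory* of $V$ is a curve $x$ of class $W^{1,1}_{\rm loc}$ such that

$$\|x'(t)-V(x(t))\|\le\gamma(t)\quad\text{for a.e. }t.$$

By an *error bound* we mean a nonincreasing function $\gamma:[0,\infty)\to[0,1]$ which tends to zero. Aizicovici, Reich and Zaslavski proved the following result, where $\mu$ is Lebesgue measure and $d$ denotes distance.

**Theorem 1.1** ([1, Theorem 4.8]). *Let $f$ satisfy the (P-S) condition, let $V$ be regular, and let $\gamma$ be an error bound. If $x:[0,\infty)\to X$ is a bounded $\gamma$-trajectory of $V$, then for each $\delta>0$,*

$$\lim_{T\to\infty}\mu\{t\in[0,T]:d(x(t),\mathrm{Cr}(f))>\delta\}/T=0.$$

Let us say that $V$ *tolerates* $\gamma$ if $d(x(t),\mathrm{Cr}(f))\to0$ for every bounded $\gamma$-trajectory of $V$ on $[0,\infty)$. In Theorem 1.1 the field is at our disposal. This suggests a question: *do most continuous descent fields tolerate all error bounds, and if not, is there at least one which does?*

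The answer is positive if $f(\mathrm{Cr}(f))$ has empty interior, by an argument familiar from stochastic approximation [2, 3]. Without that hypothesis, particular methods are known to fail. Whitney [14] found a function which is nonconstant on an arc of critical points. Hurley [8] gave a gradient flow with noncritical chain recurrent points. For the subgradient method there is a counterpart of Theorem 1.1 in [5], and Ríos-Zertuche [13] showed that it is sharp by closing a Whitney arc in the plane with a descending curve. This is the closest earlier work that we know of. However, [8] and [13] each treat one prescribed method, and they leave open whether another descent field for the same function would succeed. In Hilbert space, even polynomials can have critical values of positive measure [9, 11], but those papers do not address descent dynamics.

We show that the obstruction can lie in the function itself. We construct a coercive polynomial on Hilbert space, satisfying the (P-S) condition, for which the following statements hold.

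* Every $V\in\mathcal A_c$ fails to tolerate some error bound (Theorem 4.2).
* An integrable error bound is tolerated by all regular fields. For each nonintegrable one, most fields in $\mathcal A_c$ and in $\mathcal A_{bc}$ are regular and do not tolerate it (Theorem 4.3).
* The field $-\nabla f$ tolerates an error bound exactly when it is square integrable (Theorem 4.4).

Thus for $\gamma(t)=(1+t)^{-\alpha}$ with $1/2<\alpha\le1$, steepest descent succeeds on this polynomial while most descent methods fail.

The idea of climbing a critical arc and then falling is that of [13]. What is new is that the fall is forced for every continuous descent field. Each local minimizer below a certain level is joined by a critical path to a mountain pass. From the points just below the pass, every route back which stays below its level crosses a closed set containing no critical points.

Section 2 collects sufficient conditions for tolerance. The polynomial is constructed in Section 3, and the three theorems are proved in Section 4.

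## 2. An auxiliary result

Parts (a) and (b) below are standard in substance; compare [2, 3, 4].

**Proposition 2.1.** *Let $f$ satisfy the (P-S) condition and let $\gamma$ be an error bound.*

(a) *If $\int_0^\infty\gamma<\infty$, or if $f(\mathrm{Cr}(f))$ has empty interior, then every regular field tolerates $\gamma$.*

*Suppose, in addition, that $X$ is a Hilbert space and $f\in C^1$.*

(b) *If $\int_0^\infty\gamma^2<\infty$, then $-\nabla f$ tolerates $\gamma$.*

(c) *The regular fields which tolerate $\gamma$ are strongly dense in $\mathcal A_c$.*

*Proof.* Let $x$ be a bounded $\gamma$-trajectory of a regular field $V$. Then $x$ is Lipschitzian and, for some constant $L$,

$$(f\circ x)'(t)\le f^0(x(t),x'(t))\le f^0(x(t),Vx(t))+L\gamma(t)\quad\text{a.e.}\tag{2.1}$$

Let $S$ be a closed bounded set disjoint from $\mathrm{Cr}(f)$. Since $\Xi$ is upper semicontinuous, (P-S) gives $\sup_S\Xi<0$. By (1.1) and (2.1), there is $c_S>0$ such that

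$$(f\circ x)'(t)\le-c_S\quad\text{for a.e. sufficiently large }t\text{ with }x(t)\in S.\tag{2.2}$$

Suppose that $d(x(t_k),\mathrm{Cr}(f))\ge2\delta>0$ with $t_k\to\infty$. Then this distance is at least $\delta$ on intervals $[t_k,t_k+\tau]$ of fixed length, and (2.2) shows that $f(x(t))$ does not converge. It therefore suffices to prove that $f(x(t))$ converges. This holds whenever the positive part of $(f\circ x)'$ is integrable.

The first case of (a) now follows from (2.1). In the second case, if $f(x(t))$ did not converge, it would cross some noncritical value $b$ upwards at arbitrarily large times. This contradicts (2.2) for $S=\{|f-b|\le\delta\}$, which by (P-S) contains no critical point when $\delta$ is small.

For (b), note that $-\nabla f$ is regular and that $(f\circ x)'\le\gamma\|\nabla f\|-\|\nabla f\|^2\le\gamma^2/4$.

For (c), let $V\in\mathcal A_c$ and $\eta>0$. Choose positive $t_k\uparrow\infty$ with $\gamma(t_k)\le2^{-k}\eta$, and a homeomorphism $\omega:[0,\eta)\to[0,\infty)$ with $\omega(2^{-k}\eta)\le2^{-k}/t_{k+1}$ for $k\ge1$. Then $\omega\circ\gamma$ is integrable on $[t_1,\infty)$. The field

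$$V-\omega^{-1}(\|\nabla f\|)\,\nabla f/\|\nabla f\|,$$

whose second term is zero on $\mathrm{Cr}(f)$, is continuous, regular and within $\eta$ of $V$. Along its $\gamma$-trajectories we have, for a.e. $t\ge t_1$,

$$(f\circ x)'\le\|\nabla f\|\big(\gamma-\omega^{-1}(\|\nabla f\|)\big)\le\omega(\gamma).\qquad\square$$

A polynomial on $\mathbb R^n$ has finitely many critical values. By (a), a polynomial counterexample must therefore be infinite-dimensional.

## 3. A polynomial satisfying the Palais-Smale condition

From now on $X$ is the space of square summable complex sequences $z=(z_j)_{j\ge0}$, regarded as a real Hilbert space.

**Proposition 3.1.** *There exist a continuous polynomial $f:X\to\mathbb R$ of degree 14, a nonempty compact set $M$, a closed bounded set $D$ and a set $G\subset\{f<0\}$ such that, with $\Omega=\{f<1/2\}$:*

(P1) *$f$ is coercive and satisfies the (P-S) condition;*

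(P2) *$M$ is the set of local minimizers of $f$ in $\Omega$;*

(P3) *each point of $M$ is joined to a point of the closure of $G$ by a continuous path in $\mathrm{Cr}(f)\cap\Omega$;*

(P4) *every continuous path in $\{f<0\}$ from $G$ to $M$ meets $D$, and $D\cap\mathrm{Cr}(f)=\emptyset$;*

(P5) *every $V\in\mathcal A_c$ vanishes on $\mathrm{Cr}(f)$.*

The construction may be pictured as a train of ever smaller gears, each turning twice as fast as the one before. A force on the first gear is passed down the train and never has to be balanced. The coupling is reminiscent of the Frenkel-Kontorova chain and of Nesterov's Chebyshev-Rosenbrock functions [6].

*Proof.* **Step 1: the construction.** Put $a_j=2^{-6-j/16}$. Then

$$a_j\le1/64,\qquad\sum_{j\ge0}a_j\le1/2,\qquad\sup_j2^{-j}a_j^{-13}<\infty.\tag{3.1}$$

For $z\in X$, define

$$y_j=a_j^{-2}|z_j|^2-1,\qquad W_j=a_j^{-2}(1-y_j)z_j^2,$$

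$$\sigma=\sum_{j\ge0}a_j^2y_j=\|z\|^2-\sum_{j\ge0}a_j^2,\qquad Q=\sum_{j\ge0}a_j^5y_j^2=\sum_{j\ge0}a_j(|z_j|^2-a_j^2)^2,$$

$$F=-\operatorname{Re}W_0\operatorname{Re}W_1+\sum_{j\ge1}2^{1-j}\big[1-\operatorname{Re}(W_j^2\overline{W_{j+1}})\big].$$

Note that $\sigma\ge-1/4$. The terms of $F$ which involve $z_j$ have degree at most 12, are even in each variable, and have coefficients of order $O(2^{-j}a_j^{-12})=O(a_j)$. Hence $F$ is a continuous polynomial of degree 12.

Let $q(z)=\kappa+\sum_{j\ge0}q_j(z_j)$, where $1<\kappa<2$ and each $q_j$ is a real quadratic form on $\mathbb C$ with $\max_{|\zeta|=1}|q_j(\zeta)|<a_j$. These parameters remain arbitrary until Step 6. Set

$$f=(q+\sigma)Q+\sigma^7+\epsilon F.\tag{3.2}$$

This polynomial is invariant under all sign changes $(z_j)\mapsto(\pm z_j)$.

Write $z_j=a_j(1+y_j)^{1/2}e^{i\theta_j/2}$, where $\theta_j$ is arbitrary if $z_j=0$. Put $t_j=1-y_j^2$ and, for $j\ge1$, $r_j=\theta_{j+1}-2\theta_j$. Then $W_j=t_je^{i\theta_j}$ and

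$$F=-t_0t_1\cos\theta_0\cos\theta_1+\sum_{j\ge1}2^{1-j}(1-t_j^2t_{j+1}\cos r_j).$$

On the ball $B=\{\sigma\le1\}$ we have $\|z\|^2\le5/4$ and $t_j=O(a_j^{-4})$. Thus $\partial F/\partial t_j=O(2^{-j}a_j^{-8})=O(a_j^5)$ uniformly on $B$. Outside $B$, $F=O(\sigma^6)$. We can therefore fix $\epsilon>0$, independently of $q$, so that

$$\epsilon\le a_1^5/16,\qquad\epsilon|\partial F/\partial t_j|\le a_j^5/8\ \text{ on }B\text{ for all }j,\qquad\epsilon|F|\le\sigma^7/2\ \text{ outside }B.\tag{3.3}$$

**Step 2: property (P1).** Since $q+\sigma>0$, we have $f\ge\sigma^7/2$ outside $B$. So $f$ is coercive and $\Omega\subset B$. Next,

$$\nabla f(z)=2\nu(z)z+K(z),\qquad\nu=Q+7\sigma^6,\qquad K=(q+\sigma)\nabla Q+Q\nabla q+\epsilon\nabla F.\tag{3.4}$$

On each bounded set there is a constant $C$ such that

$$|K(z)_j|\le Ca_j|z_j|\quad\text{for all }j.\tag{3.5}$$

In particular, $K$ maps bounded sets to relatively compact sets.

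Let $(z^n)$ be bounded, with $\nabla f(z^n)\to0$. Passing to a subsequence, assume that $z^n\to z$ weakly and that $K(z^n)$ and $\nu(z^n)$ converge. If $\lim\nu(z^n)>0$, then $z^n$ converges in norm by (3.4). Otherwise $Q(z^n)\to0$ and $\sigma(z^n)\to0$. The first limit gives $|z_j|=a_j$ for all $j$. The second then gives $\|z^n\|\to\|z\|$, so again $z^n\to z$ in norm.

**Step 3: a radial estimate.** Consider the compact torus

$$\mathbb T=\{Q=0\}=\{z:|z_j|=a_j\text{ for all }j\}.$$

On $\mathbb T$, coordinatewise convergence implies norm convergence, and $f=\epsilon E(\theta)$, where

$$E(\theta)=-\cos\theta_0\cos\theta_1+\sum_{j\ge1}2^{1-j}(1-\cos r_j)\in[-1,5].$$

In particular, $\mathbb T\subset\Omega$.

Fix $z\in B$ and a choice of its angles. For $0\le\lambda\le1$, let $z^\lambda\in B$ have the same angles, with each $y_j$ replaced by $\lambda y_j$. This is a continuous path from $z^0\in\mathbb T$ to $z$. With $Q=Q(z)$ and $\sigma=\sigma(z)$,

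$$f(z^\lambda)=\lambda^2Q\,\big(q(z^\lambda)+\lambda\sigma\big)+\lambda^7\sigma^7+\epsilon F(z^\lambda).$$

We estimate the derivatives of these three terms with respect to $\lambda$.

The function $q(z^\lambda)$ is affine in $\lambda$, is at least $31/32$, and has slope at most $1/32$ in absolute value. Since $\sigma\ge-1/4$, the derivative of the first term is at least $\lambda Q$.

The numbers $u_j=\max\{-y_j,0\}$ lie in $[0,1]$, so $u_j^7\le u_j^2\le Qa_j^{-5}$. By (3.1),

$$-\sigma\le\sum_ja_j^2u_j\le Q^{1/7}\sum_ja_j^{9/7}\le Q^{1/7}/2.$$

Hence the derivative of the second term is at least $-7\lambda Q/128$.

Finally, $dt_j/d\lambda=-2\lambda y_j^2$, so by (3.3) the derivative of the third term is at least $-\lambda Q/4$. Altogether,

$$\frac d{d\lambda}f(z^\lambda)\ge\frac{\lambda Q}2,\qquad\text{and so}\qquad f(z)\ge\epsilon E(\theta)+\frac{Q(z)}4\quad(z\in B).\tag{3.6}$$

**Step 4: properties (P2) and (P3).** Let $M=\{z\in\mathbb T:E=-1\}$. This set is nonempty and compact, and by (3.6) and Step 2 it consists of global minimizers of $f$.

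Conversely, (3.6) shows that a local minimizer in $\Omega$ lies on $\mathbb T$. Varying one of the numbers $\theta_0,\theta_1,r_1,r_2,\dots$ while keeping the others fixed produces a continuous path in $\mathbb T$, and the same is true if $\theta_0,\theta_1$ vary together. Hence at a local minimizer $\cos r_j=1$ for all $j$, and $(\theta_0,\theta_1)$ locally maximizes

$$\cos\theta_0\cos\theta_1=\tfrac12\big[\cos(\theta_0+\theta_1)+\cos(\theta_0-\theta_1)\big].$$

Thus $E=-1$, which proves (P2).

On $\mathbb T$ the quantities $Q$, $\sigma$, $\nabla Q$ and $\nabla t_j$ all vanish. Hence $\partial f/\partial y_j=0$ there, and

$$\|\nabla f\|^2=4\epsilon^2\sum_{j\ge0}a_j^{-2}E_j^2,\tag{3.7}$$

where the derivatives $E_j=\partial E/\partial\theta_j$ are

$$E_0=\sin\theta_0\cos\theta_1,\qquad E_1=\cos\theta_0\sin\theta_1-2\sin r_1,\qquad E_j=2^{2-j}(\sin r_{j-1}-\sin r_j)\quad(j\ge2).\tag{3.8}$$

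So a point of $\mathbb T$ is critical if and only if

$$\sin\theta_0\cos\theta_1=0\quad\text{and}\quad\sin r_j=\tfrac12\cos\theta_0\sin\theta_1\ \text{ for all }j\ge1.\tag{3.9}$$

Define a continuous map $\Gamma:\mathbb R^2\to\mathbb T$ by giving $\Gamma(u,v)$ the angles

$$\theta_0=u,\qquad\theta_j=2^{j-1}(v+r)-r\quad(j\ge1),\qquad\text{where }r=\arcsin(\tfrac12\cos u\sin v).\tag{3.10}$$

Here $\theta_1=v$ and $r_j=r$ for all $j$. Hence $\Gamma$ maps the grid $\{\sin u\cos v=0\}$ into $\mathrm{Cr}(f)$. This grid is path connected and contains $(0,0)$, $(\pi,\pi)$ and $(\pi/2,\pi/2)$. Up to a sign change, each point of $M$ equals $\Gamma(0,0)$ or $\Gamma(\pi,\pi)$.

Let $G=\{z:f(z)<0,\ \operatorname{Re}(z_0^4)<0\}$, a set invariant under sign changes. Consider the point of $\mathbb T$ with $\theta_0=s$ and $\theta_j=2^{j-1}s$ for $j\ge1$. It satisfies $f=-\epsilon\cos^2s$ and $\operatorname{Re}(z_0^4)=a_0^4\cos2s$. It therefore lies in $G$ for $\pi/4<s<\pi/2$, and it tends to $\Gamma(\pi/2,\pi/2)$ as $s\to\pi/2$. This proves (P3).

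**Step 5: property (P4).** Let

$$D=\{z:f(z)\le0,\ \operatorname{Re}(z_0^4)=0\}.$$

Since $\operatorname{Re}(z_0^4)$ is negative on $G$ and positive on $M$, the first assertion of (P4) holds.

Suppose that $z\in D$ is critical. By (3.6) and (3.3), $Q\le4\epsilon\le a_1^5/4$. So $|y_0|,|y_1|\le1/2$ and $t_0,t_1\ge3/4$. In particular $z_0\ne0$, and therefore $|\sin\theta_0|=|\cos\theta_0|=2^{-1/2}$. Now

$$0=\frac{\partial f}{\partial\theta_0}=\epsilon t_0t_1\sin\theta_0\cos\theta_1+Q\frac{\partial q}{\partial\theta_0},\qquad\Big|\frac{\partial q}{\partial\theta_0}\Big|\le a_0|z_0|^2\le\frac1{32}.$$

It follows that $\epsilon|\cos\theta_1|\le Q/8$. By (3.6),

$$0\ge f(z)\ge Q/8+\epsilon\sum_{j\ge1}2^{1-j}(1-\cos r_j).$$

Hence $z\in\mathbb T$, $\cos\theta_1=0$ and $\sin r_1=0$. But then $|E_1|=2^{-1/2}$, a contradiction.

**Step 6: property (P5).** Let $V\in\mathcal A_c$ and $z\in\mathrm{Cr}(f)$, and write $H$ for the Hessian of $f$ at $z$. Divide the inequality $\langle\nabla f(z+sk),V(z+sk)\rangle\le0$ by $s>0$ and let $s\to0$. We obtain $\langle Hk,Vz\rangle\le0$ for every $k\in X$, so $H(Vz)=0$. It therefore suffices to choose $q$ so that the Hessian is injective on a dense subset of $\mathrm{Cr}(f)$.

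*Critical points on $\mathbb T$.* Let $z\in\mathbb T$ be critical and let $Hh=0$. Denote by $\xi_j$ and $\eta_j$ the derivatives of $y_j$ and $\theta_j$ at $z$ in the direction $h$. Each of the functions $\partial f/\partial y_j$ and $\partial f/\partial\theta_j$ is smooth near $z$ and has zero derivative at $z$ in that direction.

For $\partial f/\partial y_j$ this says that

$$2\xi_j\big(q(z)a_j^5-\epsilon\,\partial F/\partial t_j\big)=0,$$

so $\xi_j=0$ by (3.3). For $\partial f/\partial\theta_j$ it gives the linearization of (3.9). With $c=\cos\theta_0\cos\theta_1$ and $s=\sin\theta_0\sin\theta_1$, this reads

$$c\eta_0=s\eta_1,\qquad(\eta_{j+1}-2\eta_j)\cos r_j=\tfrac12(c\eta_1-s\eta_0)\quad(j\ge1).\tag{3.11}$$

Since $|\eta_j|\le2\|h\|/a_j=o(2^j)$, the series $\sum_{j\ge1}2^{-j}(\eta_{j+1}-2\eta_j)$ telescopes to $-\eta_1$. Consequently,

$$(2+bc)\eta_1=bs\eta_0,\qquad\text{where }b=\sum_{j\ge1}2^{-j}/\cos r_j.\tag{3.12}$$

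By (3.9), $|\cos r_j|\ge\sqrt3/2$, so $|b|<2$.

Suppose that $b\ne0$ and that exactly one of $\sin\theta_0$, $\cos\theta_1$ vanishes. Then exactly one of $c$, $s$ vanishes. In either case (3.11) and (3.12) give $\eta_0=\eta_1=0$. Hence all $\eta_j$ vanish, and $h=0$.

Such points are dense in $\mathrm{Cr}(f)\cap\mathbb T$. Indeed, we can move $(\theta_0,\theta_1)$ slightly along the grid to avoid its vertices, adjusting each $r_j$ continuously so that (3.9) persists. If then $b=0$, we replace $r_N$ by $\pi-r_N$ for one large $N$. This preserves (3.9), changes $b$, and moves only the coordinates $z_j$ with $j>N$.

*Critical points off $\mathbb T$.* At such a point $\nu>0$, so (3.4) and (3.5) force $z_j=0$ for all large $j$. Thus the point lies in one of the countably many finite-dimensional manifolds

$$S_J=\{z:z_j\ne0\text{ if and only if }j\in J\},\qquad J\text{ finite}.$$

Note that $Q>0$ on $S_J$. Give the set of parameters $(\kappa,q_0,q_1,\dots)$ the product of normalized Lebesgue measures. We show that almost every choice works.

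Fix $J$. The restriction $f|_{S_J}$ depends only on $\kappa$ and $(q_j)_{j\in J}$. Changing these parameters adds $Qp$ to it, where $p$ is a constant plus a sum of quadratic forms in the variables $z_j$, $j\in J$. At any $z\in S_J$ we can choose such a $p$ with $p(z)=0$ and with prescribed differential along $S_J$. Hence the differential of $f|_{S_J}$, as a function of the point and the parameters, is a submersion.

We use the parametric transversality theorem [7, Chapter 3]: if $0$ is a regular value of a smooth finite-dimensional map $\Phi(\cdot,\cdot)$, then it is a regular value of $\Phi(\cdot,\beta)$ for almost every $\beta$. Thus for almost all $\kappa$ and $(q_j)_{j\in J}$, the critical points of $f|_{S_J}$ are nondegenerate, and hence at most countable in number.

Fix such parameters and such a point $z$. Since $f$ is even in each variable, the Hessian at $z$ is block diagonal. It has one block for the coordinates in $J$, which is invertible, and one $2\times2$ block for each $j\notin J$. As a quadratic form, the latter block equals $2Q(z)q_j$ plus a form independent of $(q_k)_{k\notin J}$. It is therefore invertible for almost every $q_j$.

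These are countably many conditions. By Fubini's theorem, for almost every $q$ the Hessian is injective at every critical point off $\mathbb T$. We fix such a $q$. $\square$

## 4. Three nonconvergence theorems

In this section $f$ is the polynomial of Proposition 3.1. By (P1), closed bounded subsets of $\mathrm{Cr}(f)$ are compact. Hence (P4) gives

$$\delta_0:=\inf_{z\in D}d(z,\mathrm{Cr}(f))>0.$$

An *excursion from* $z\in M$ is a curve in $\Omega$ which starts at $z$, meets $D$ and ends in $M$. By (P5), a trajectory of any $V\in\mathcal A_c$ may rest at a critical point for any length of time without error.

**Lemma 4.1.** *Let $V\in\mathcal A_c$ and $\eta>0$. There is $V_\eta\in\mathcal A_c$, with $\sup_X\|V_\eta-V\|\le4\eta$, which has the following property.*

*If $\gamma:[0,\infty)\to(0,1]$ is nonincreasing, $\int_0^\infty\gamma=\infty$ and $\tau\ge0$, then there is $\tau'\ge\tau+1$ such that, for each $z\in M$, some $\gamma$-trajectory of $V_\eta$ on $[\tau,\tau']$ is an excursion from $z$.*

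*Proof.* Put $g=\nabla f/(1+\|\nabla f\|)$. Using a locally Lipschitzian partition of unity, as in [10], choose a locally Lipschitzian field $U$ on $X\setminus\mathrm{Cr}(f)$ with

$$\|U-(V-\eta g)\|\le\eta\|g\|/2\quad\text{pointwise}.$$

Set $U=0$ on $\mathrm{Cr}(f)$. By (P5), $U$ is continuous on $X$. Moreover,

$$\|U-V\|\le2\eta,\qquad\langle\nabla f,U\rangle\le-\tfrac\eta2\|\nabla f\|\,\|g\|.\tag{4.1}$$

Let $\chi=\min\{1,\max\{0,\|U\|/\eta-1\}\}$ and $V_\eta=\chi U$. Then $V_\eta\in\mathcal A_c$ and $\|V_\eta-V\|\le4\eta$. The function $\chi$ vanishes on the open set

$$Z=\{z\in\Omega:\|Uz\|<\eta\}\supset\mathrm{Cr}(f)\cap\Omega.$$

Call a path *admissible* if it consists of finitely many pieces, each of which is either a line segment in $Z$ or a compact arc of a forward orbit of $U$ in $\Omega\setminus\mathrm{Cr}(f)$.

We claim that every $w\in G$ is joined to $M$ by an admissible path in $\{f<0\}$. Let $R$ be the set of endpoints of admissible paths in $\{f<0\}$ starting at $w$, including $w$ itself. Put $m=\inf_Rf<0$ and take $w_n\in R$ with $f(w_n)\to m$.

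If $\|\nabla f(w_n)\|>1/n$, follow the orbit of $U$ from $w_n$. As long as $\|\nabla f\|>1/n$, this orbit stays in the bounded set $\{f<0\}$, has bounded speed and can be continued. Meanwhile $f$ decreases at a definite rate, by (4.1). So the orbit reaches a point where $\|\nabla f\|\le1/n$ in finite time, and we replace $w_n$ by that point.

By (P1), a subsequence of $(w_n)$ converges to a critical point $z^*$ with $f(z^*)=m$. A small open ball about $z^*$ lies in $Z\cap\{f<0\}$ and contains some $w_n$. The whole ball therefore lies in $R$. Hence $z^*\in R$ is a local minimizer, and $z^*\in M$ by (P2). This proves the claim.

Now let $z\in M$. By (P3), the component of the open set $Z$ containing $z$ meets $G$. So a polygonal path in $Z$ leads from $z$ to $G$. Continue it by the path given by the claim. By (P4), the result is an admissible excursion from $z$.

It remains to choose the time parameter. Each piece is a $C^1$ curve $p:[0,S]\to X$ with

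$$V_\eta(p(s))=\chi(p(s))\,p'(s).$$

Take $\Lambda>0$ with $\|p'\|\le\Lambda$, and solve the scalar equation

$$s'(t)=\chi(p(s(t)))+\gamma(t)/\Lambda,$$

starting from $s=0$. Then $p(s(t))$ is a $\gamma$-trajectory of $V_\eta$. It has finished the piece by the time the integral of $\gamma$ has grown by $\Lambda S$.

The compact set $M$ is covered by finitely many balls contained in $Z$ and centered in $M$. So we may take each excursion to be a segment in one of these balls followed by one of finitely many fixed paths. The sum of the numbers $\Lambda S$ is then bounded independently of $z$. Since $\int_\tau^\infty\gamma=\infty$, all these excursions are finished by a common time $\tau'\ge\tau+1$. Each rests at its endpoint until then. $\square$

**Theorem 4.2.** *For every $V\in\mathcal A_c$ there exist an error bound $\gamma$ and a bounded $\gamma$-trajectory $x:[0,\infty)\to X$ of $V$ such that*

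$$\limsup_{t\to\infty}d(x(t),\mathrm{Cr}(f))\ge\delta_0.\tag{4.2}$$

*Proof.* Let $\tau_1=0$ and choose $x(0)\in M$. Suppose that $x$ is defined on $[0,\tau_n]$ and $x(\tau_n)\in M$. Apply Lemma 4.1 with $\eta=1/(5n)$, with $\tau=\tau_n$, and with the constant function $\eta$ in place of $\gamma$. This extends $x$ by an excursion on an interval $[\tau_n,\tau_{n+1}]$ of length at least one. On this interval $\|x'-Vx\|\le5\eta=1/n$ a.e.

Set $\gamma=1/n$ on $[\tau_n,\tau_{n+1})$. The curve $x$ is a $\gamma$-trajectory of $V$, stays in the bounded set $\Omega$, and meets $D$ in each of these intervals. $\square$

By Proposition 2.1(c), the error bound in Theorem 4.2 must depend on $V$. The next theorem shows that, for most fields, any nonintegrable error bound prescribed in advance will do.

**Theorem 4.3.** *Let $\gamma$ be an error bound. If $\int_0^\infty\gamma<\infty$, then every regular field tolerates $\gamma$. If $\int_0^\infty\gamma=\infty$, then most fields in $\mathcal A_c$, and most fields in $\mathcal A_{bc}$, are regular and have a bounded $\gamma$-trajectory satisfying (4.2).*

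*Proof.* The first assertion is Proposition 2.1(a). The proof of the second is the same in both spaces.

For fixed $n$, the fields satisfying (1.1) form a weakly open set, because $\nabla f$ is bounded on balls. This set contains $V-\eta\nabla f/(1+\|\nabla f\|)$ for every $V$ and every $\eta>0$, so it is strongly dense. Thus most fields are regular.

Let $\int_0^\infty\gamma=\infty$, so that $\gamma>0$ everywhere. Consider the fields $V$ with the following property: there is $\tau'\ge n+1$ such that, for each $z\in M$, some $\gamma$-trajectory of $V$ on $[n,\tau']$ is an excursion from $z$. Let $\mathcal O_n$ be the weak interior of this set of fields.

Given $V$ and $\eta>0$, apply Lemma 4.1 with $\gamma/2$ and $\tau=n$. The resulting excursions are $\gamma$-trajectories of every field $V'$ such that $\|V'-V_\eta\|\le\gamma(\tau')/2$ on the bounded set $\Omega$. Hence $V_\eta\in\mathcal O_n$. Also, $V_\eta$ is bounded if $V$ is. So $\mathcal O_n$ is strongly dense.

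Let $V\in\bigcap_n\mathcal O_n$. Start in $M$, rest until an integer time $n\ge1$, perform an excursion provided by $\mathcal O_n$, and repeat. This gives a $\gamma$-trajectory in $\Omega$ which meets $D$ at arbitrarily large times. $\square$

**Theorem 4.4.** *The field $-\nabla f$ tolerates an error bound $\gamma$ if and only if $\int_0^\infty\gamma^2<\infty$. If this integral diverges, then $-\nabla f$ has a $\gamma$-trajectory with relatively compact range and a noncritical limit point.*

*Proof.* Sufficiency is Proposition 2.1(b). Assume that $\int_0^\infty\gamma^2=\infty$. Then $\gamma>0$ and $\int_0^\infty\gamma=\infty$. We construct two kinds of motion in $\mathbb T$, each of which can begin at any time.

*Ascent from $\Gamma(k\pi,k\pi)$ to $\Gamma(k\pi,(k+1)\pi)$.* Fix $u=k\pi$, where $k$ is an integer. All the points $\Gamma(u,v)$ are critical. Put $\lambda_N=2^{-N}/a_N$, a geometric sequence with ratio $2^{-15/16}$.

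Given $v<v'$ and $N\ge2$, join $\Gamma(u,v)$ to $\Gamma(u,v')$ in two stages. First let the coordinates with $j\le N$ follow those of $\Gamma(u,s)$, $v\le s\le v'$, while the others stay fixed. Then rotate all coordinates with $j>N$ simultaneously to their final positions, each at constant speed through an angle of at most $\pi$.

By (3.8), along this path $E_j=0$ for $j<N$ and $|E_j|\le2^{3-j}$ for $j\ge N$. By (3.10), $|\partial\theta_j/\partial v|\le2^{j+1}$. Using (3.7), we find a constant $C$, independent of $k$, $N$, $v$ and $v'$, such that on the path

$$\|\nabla f\|\le16\epsilon\Big(\sum_{j\ge N}\lambda_j^2\Big)^{1/2}\le C\lambda_N,$$

and such that its length is at most

$$(v'-v)\Big(\sum_{j\le N}\lambda_j^{-2}\Big)^{1/2}+\pi\Big(\sum_{j>N}a_j^2\Big)^{1/2}\le C(v'-v+2^{-N})/\lambda_N.$$

Traverse the path with speed $C\lambda_N$. Then $\|x'+\nabla f(x)\|\le2C\lambda_N$, and the time needed is at most $(v'-v+2^{-N})/\lambda_N^2$.

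The sets

$$I_N=\{t:2C\lambda_N\le\gamma(t)<2C\lambda_{N-1}\},\qquad N\ge2,$$

are consecutive bounded intervals, possibly empty, which cover a half-line. Since $\gamma<4C\lambda_N$ on $I_N$, we have $\sum_N\lambda_N^2\mu(I_N)=\infty$.

During $I_N$, a $\gamma$-trajectory can rest, or it can pass from $\Gamma(u,v)$ to $\Gamma(u,v')$ whenever

$$0<v'-v\le\lambda_N^2\mu(I_N)-2^{-N}.$$

The positive parts of these upper bounds have infinite sum. So, starting at any time, we can increase $v$ by exactly $\pi$ within a finite time.

*Descent from $\Gamma(k\pi,(k+1)\pi)$ to $\Gamma((k+1)\pi,(k+1)\pi)$.* Let $p(u)=\Gamma(u,(k+1)\pi)$ for $k\pi\le u\le(k+1)\pi$. Along this curve $r=0$, only $z_0$ moves, and $\|p'\|=a_0/2$. By (3.8), $E_0=-|\sin u|$ and $E_j=0$ for $j\ge1$. Therefore

$$-\nabla f(p(u))=4\epsilon a_0^{-2}|\sin u|\,p'(u).$$

Let $u(t)$ solve $u'=4\epsilon a_0^{-2}|\sin u|+\gamma(t)$, starting from $k\pi$. Then $p(u(t))$ is a $\gamma$-trajectory, and $u$ reaches $(k+1)\pi$ in finite time. At $u=k\pi+3\pi/4$ we have $f=-\epsilon/\sqrt2$ and $\operatorname{Re}(z_0^4)=0$, so this motion meets $D$.

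Alternate the two motions for $k=0,1,2,\dots$, resting for one unit of time after each descent. We obtain a $\gamma$-trajectory in $\mathbb T$ which meets the compact set $D\cap\mathbb T$ at arbitrarily large times. It has a limit point in $D$, and by (P4) this point is not critical. $\square$
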